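# Large-Scale Fixed-Budget Ranking and Selection without a Uniform Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Jiang, and Zhong (2022) proved that a knockout tournament maintains a positive probability of correct selection with a budget linear in the number of alternatives $k$. They assume normal observations, a fixed gap between the two best means, and a uniform bound on the variance of every pairwise difference. We keep the first two assumptions and remove the third. Our procedure knows only $k$ and the budget, and it learns its bracket from common random numbers. Its guarantee contains theirs up to a constant factor in the budget. It keeps the linear rate on classes of problems whose variances grow polynomially in $k$, where their procedure fails. We also determine the best worst-case rate when only the $p$th power mean of the covering radii of the noise is bounded. This rate is $k\log k/\log\log k$ for $2\le p<\infty$ and $k^{2/p}$ for $0<p<2$. The lower bounds hold for all adaptive procedures, and our procedure attains every one of them.

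## 1. Introduction

In ranking and selection (R&S), one simulates $k$ alternatives in order to find the one with the largest mean. A fixed-budget procedure may take $N$ observations and is judged by its *probability of correct selection* (PCS). For large problems, Hong et al. (2022) ask how fast $N$ must grow with $k$ for the PCS to stay away from zero. They call the answer the *rate for maintaining correct selection* (RMCS).

Their main theorem concerns the fixed-budget knockout-tournament ($\mathcal{FBKT}$) procedure for normal observations. Suppose that the best mean leads by $\delta$ and that every pairwise difference has variance at most $\sigma_{upper}^2$. Then a budget of order $k(1+\sigma_{upper}^2/\delta^2)$ suffices. The procedure needs neither parameter, and it permits common random numbers (CRNs).

This guarantee charges every alternative for the noisiest pair. However, CRNs tend to work well for similar alternatives and poorly for dissimilar ones. As a design space expands, $\sigma_{upper}$ may therefore grow even though each alternative still has close neighbors. It is natural to let neighbors play first. The obstacle is that the covariances are unknown. Estimating all pairwise variances to a constant factor by their sample values takes about $\log k$ replications of every alternative, which already exceeds a linear budget.

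In this paper, we determine how far this obstacle can be overcome. All our results concern jointly normal observations with an unknown covariance matrix.

First, we propose the learned-bracket knockout-tournament ($\mathcal{LBKT}$) procedure and bound its error in terms of the geometry of the noise (Theorem 2). The bound covers good selection as well as correct selection. It gives a linear RMCS when the standard deviations have a bounded $p$th power mean for some $p>2$. It also gives a linear RMCS when the covering radii of the noise have such a bounded mean and the noise has bounded dimension at large scales (Proposition 1). In one such example, the PCS of $\mathcal{FBKT}$ tends to zero for every budget $o(k^{3/2})$.

Second, we find the optimal budget when no dimension condition is imposed. Suppose that the $p$th power mean of the covering radii is at most $\sigma$, where $2<p<\infty$ and $\sigma\le\sigma_{upper}\le\infty$. For large $k$ and a fixed target PCS, the smallest budget that works in the worst case has order

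$$
k\left(1+\min\left\{\frac{\sigma_{upper}^2}{\delta^2},\ \frac{\sigma^2}{\delta^2}+\frac{\log k}{\log\left(2+\delta^2\sigma^{-2}\log k\right)}\right\}\right)
$$

(Theorems 1 and 3). The first term in the minimum gives the order of Hong et al. (2022), so the formula shows exactly when that order can be improved on these classes. For fixed $\sigma$ and $\delta$ and $\sigma_{upper}=\infty$, the optimal RMCS is $k\log k/\log\log k$.

Section 2 formulates the problem, reviews earlier work, and proves the lower bounds. Section 3 presents and analyzes the procedure, and Section 4 concludes. The lemmas and the proposition are proved in the appendices.

## 2. Lower Bound Analysis for the RMCS

### 2.1. Problem Formulation

Let $\mathcal K=\{1,\dots,k\}$ with $k\ge2$. The *replications* $(X_{1,\ell},\dots,X_{k,\ell})$, $\ell=1,2,\dots$, are i.i.d. normal vectors with unknown means $\mu_i$ and an unknown covariance matrix. An observation is a single entry $X_{i,\ell}$. Observing several alternatives in the same replication amounts to using CRNs.

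A procedure with budget $N$ reads at most $N$ entries and selects an alternative $\varphi$. It may randomize, choose entries adaptively, and return to earlier replications. For $\delta>0$, its *probability of good selection* is $\mathrm{PGS}=\mathbb P(\mu_\varphi>\max_i\mu_i-\delta)$.

Let $\sigma_{ij}$ be the standard deviation of $X_{i,\ell}-X_{j,\ell}$. We assume that $\sigma_{ij}>0$ for $i\ne j$. Then $\sigma_{ij}$ is a metric on $\mathcal K$, and distances between alternatives always refer to it. The main theorem of Hong et al. (2022) uses the following two assumptions.

**Assumption 1.** *The largest mean exceeds every other mean by at least $\delta$.*

**Assumption 2.** *$\sigma_{ij}\le\sigma_{upper}$ for all $i,j\in\mathcal K$.*

Under Assumption 1, the PGS equals the PCS. To weaken Assumption 2, define the *covering radii*

$$
\kappa_n=\min_{\Gamma\subseteq\mathcal K,\ 1\le|\Gamma|\le n}\ \max_{i\in\mathcal K}\ \min_{u\in\Gamma}\sigma_{iu},\qquad n=1,\dots,k.
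$$

**Assumption 3.** *For given $p\in(0,\infty)$ and $\sigma>0$, we have $k^{-1}\sum_{n=1}^k\kappa_n^p\le\sigma^p$.*

Assumption 2 implies Assumption 3 for every $p$ with $\sigma=\sigma_{upper}$. We therefore take $\sigma\le\sigma_{upper}$, and we write $\sigma_{upper}=\infty$ when Assumption 2 is dropped. Since $\kappa_n$ is nonincreasing, Assumption 3 gives

$$
\kappa_n\le\sigma(k/n)^{1/p}. \tag{1}
$$

We say that the *optimal RMCS* of a class of problems has order $g(k)$ if two conditions hold. When $N=o(g(k))$, the worst-case PCS of every procedure tends to zero. When $N$ is at least a suitable multiple of $g(k)$, the worst-case PCS of some procedure stays away from zero.

Throughout, $C$ and $c$ denote positive universal constants, and $C_p$ and $c_p$ depend only on $p$. Their values may change from line to line. We also write

$$
y=\frac{\sigma^2}{\delta^2},\qquad Y=\frac{\sigma_{upper}^2}{\delta^2},\qquad L=\frac{\log k}{\log(2+y^{-1}\log k)},\qquad B=1+\min\{Y,\ y+L\}.
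$$

### 2.2. Existing Procedures

Linear budgets are known for median elimination and its refinements (Even-Dar et al. 2006, Hassidim et al. 2020), a variant of sequential halving (Zhao et al. 2023), and greedy procedures (Li et al. 2025). They are also known for knockout tournaments (Zhong and Hong 2022, Hong et al. 2022), whose bounds Huang et al. (2026) recently tightened by reusing samples. All these guarantees use a uniform bound on the noise. Under Assumption 3, the largest variance can have order $k^{2/p}$, and these guarantees then call for a budget of order at least $k^{1+2/p}$.

Other work adapts to the noise. For independent alternatives, Zhou and Tian (2022) obtain bounds in terms of the sum of known variance proxies. Lalitha et al. (2023) treat unknown variances with a fixed budget, at the cost of logarithmic factors in $k$. For dependent alternatives, Kim and Nelson (2001) use sample variances of pairwise differences, and Zhang and Peng (2024) cluster alternatives by correlation before selecting among them.

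The closest guarantees for arbitrary unknown covariances are the fixed-precision bounds of Saad et al. (2023), which carry a factor $\log k$ for every alternative. Fixed-precision bounds can be converted to fixed-budget bounds with further logarithmic losses (Balagopalan et al. 2026). To our knowledge, no earlier result gives a budget $o(k\log k)$ under Assumptions 1 and 3 alone.

Our bounds use the means only through $\delta$. Bounds that use all individual gaps, such as those of Saad et al. (2023) and the gap-entropy theorem for independent alternatives (Aronow et al. 2026), can be smaller on particular problems.

### 2.3. Lower Bound Analysis

Our hard problems hide the alternatives in $\lfloor\sqrt k\rfloor$ clusters. Comparisons within a cluster are cheap, but a few observations of an alternative do not reveal its cluster. The following lemma makes this precise, uniformly over the replications that a procedure might choose. It is a soft-covering statement in the spirit of Wyner (1975) and Cuff (2016).

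**Lemma 1.** *Fix $\eta\in(0,1/8]$, and let $k$ be sufficiently large, depending only on $\eta$. Let $M=\lfloor\sqrt k\rfloor$. Suppose that $a\ge1$ and an integer $n\ge1$ satisfy $n\le2\eta\log k$ and $a^n\le k^\eta$. Let $Z_{\gamma,\ell}$, for $\gamma\le M$ and $\ell\le k^2$, be independent $\mathcal N(0,a-1)$ variables. Write $\phi_a$ for the density of $\mathcal N(0,aI_n)$. With probability at least $1-\eta$,*

$$
f_{\boldsymbol\ell}(x):=\frac1M\sum_{\gamma=1}^M\phi_1\big(x-(Z_{\gamma,\ell_1},\dots,Z_{\gamma,\ell_n})\big)\ \ge\ (1-\eta)\phi_a(x)
$$

*for all tuples $\boldsymbol\ell$ of $n$ distinct indices and all $x\in\mathbb R^n$ with $\|x\|^2\le a(\log k)/8$.*

**Theorem 1.** *The following statements hold even for procedures that know $p$, $\sigma$, $\sigma_{upper}$, and $\delta$.*

*(i) Let $2\le p<\infty$ and $\alpha\in(0,1)$. There are $c_0>0$ and $k_0$, depending only on $p$ and $\alpha$, such that if $k\ge k_0$ and $N\le c_0kB$, then every procedure has $\mathrm{PCS}\le\alpha$ on some problem satisfying Assumptions 1–3.*

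*(ii) Fix $0<p<2$, $\sigma$, and $\delta$. If $N=o(k^{2/p})$, then the worst-case PCS of every procedure under Assumptions 1 and 3 tends to zero.*

*Proof.* (i) Choose $\eta\in(0,1/8]$ with $36\eta+\sqrt{2\eta}\le\alpha/2$, and set $c_0=\eta^2/(p+3)$. Let $\Lambda=\min\{Y,L\}$, so that $B\le1+y+\Lambda$. We choose $a$ and $n$ in one of two ways.

- *Case A: $\Lambda\le p+y$.* Set $a=1$ and $n=\lfloor\eta y\rfloor$. Here $B\le(p+3)\max\{1,y\}$.
- *Case B: $\Lambda>p+y$.* Set $a=\min\{2+y^{-1}\log k,\ Y/y\}$ and $n=\lfloor\eta\Lambda\rfloor$. Here $B\le2\Lambda$. The inequality $L>p$ gives $a\le k^{1/p}$. The inequality $L\le2\log k$ gives $ay\ge\Lambda/2$ and $n\le2\eta\log k$. Finally, $n\le\eta L$ gives $a^n\le k^\eta$.

In both cases,

$$
1\le a\le\min\{k^{1/p},Y/y\},\qquad n\le2\eta ay,\qquad \frac{N}{k(n+1)}\le\eta. \tag{2}
$$

We first construct the problems. Let $M=\lfloor\sqrt k\rfloor$, draw independent uniform labels $\gamma(i)\in\{1,\dots,M\}$, and set

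$$
X_{i,\ell}=\mu_i+\frac\sigma2\big(Z_{\gamma(i),\ell}+\xi_{i,\ell}\big).
$$

Here $Z_{\gamma,\ell}\sim\mathcal N(0,a-1)$ and $\xi_{i,\ell}\sim\mathcal N(0,1)$, and all variables are independent. For fixed labels, $\sigma_{ij}^2$ equals $\sigma^2/2$ within a cluster and $a\sigma^2/2$ between clusters. Thus Assumption 2 holds by (2). Taking one center from each nonempty cluster gives

$$
\sum_{j=1}^k\kappa_j^p\le(\sigma^2/2)^{p/2}\big(Ma^{p/2}+k\big)\le k\sigma^p,
$$

so Assumption 3 holds as well. Let $\mathbb P_0$ be the law, including the random labels, when all means are zero. Let $\mathbb P_i$ be the law when $\mu_i=\delta$ and the other means are zero.

In Case B, we have $N\le4k\log k\le k^2$ for large $k$. Because the replications are i.i.d., we may number them in order of first use and assume that only indices $\ell\le k^2$ are read. Let $\mathcal G$ be the event in Lemma 1. In Case A, or if $n=0$, let $\mathcal G$ be the sure event. We condition on a value of $Z$ in $\mathcal G$.

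Let $E_i$ be the event that alternative $i$ is selected or that more than $n$ of its entries are read. We claim that

$$
\mathbb P_i(E_i\mid Z)\le\mathbb P_0(E_i\mid Z)+34\eta+\sqrt{2\eta}. \tag{3}
$$

To prove this, condition also on the procedure's randomization and on $\gamma(j)$ and $\xi_{j,\cdot}$ for all $j\ne i$. Let $x\in\mathbb R^n$ list the first $n$ distinct entries read from alternative $i$, multiplied by $2/\sigma$. If fewer are read, complete the list with the unread entries of smallest index. Then $E_i$ is determined by $x$. In particular, (3) is immediate when $n=0$.

For $n\ge1$, the $t$th replication index is a function of $x_1,\dots,x_{t-1}$. Call the resulting tuple $\boldsymbol\ell(x)$, and put $\theta=2\mu_i/\sigma$. Multiplying the conditional densities and averaging over $\gamma(i)$ shows that $x$ has density $f_{\boldsymbol\ell(x)}(x-\theta\mathbf 1)$. In Case A, this is the density of $\mathcal N(\theta\mathbf 1,aI_n)$. In Case B, Lemma 1 and Markov's inequality bound its total variation distance from that law by

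$$
\eta+\mathbb P\big(\chi_n^2>(\log k)/8\big)\le17\eta.
$$

The normal laws for $\theta=0$ and $\theta=2/\sqrt y$ are at total variation distance at most $\sqrt{n/(ay)}\le\sqrt{2\eta}$. The triangle inequality proves (3).

On every sample path, at most $1+N/(n+1)$ of the events $E_i$ occur. Averaging (3) over $i$ and $Z$ therefore yields

$$
\frac1k\sum_{i=1}^k\mathbb P_i(\varphi=i)\le\eta+\frac1k+\frac{N}{k(n+1)}+34\eta+\sqrt{2\eta}\le\alpha
$$

for large $k$. Hence some fixed labels and some $i$ give a problem with $\mathrm{PCS}\le\alpha$.

(ii) Fix an integer $J$, let $k>J$, and put $\tau=2^{-1/2-1/p}\sigma$. Take independent alternatives. Give $J$ of them standard deviation $\tau'=\tau(k/J)^{1/p}$, and give the others standard deviation $\tau$. Then $\kappa_n\le\sqrt2\tau'$ for all $n$, and $\kappa_n\le\sqrt2\tau$ for $n>J$. Hence Assumption 3 holds.

When all means are zero, one of the $J$ noisy alternatives is selected with probability at most $1/J$. Raise its mean to $\delta$. The Kullback–Leibler divergence between the two laws of the observations is at most $N\delta^2/(2\tau'^2)=o(1)$. Pinsker's inequality gives $\mathrm{PCS}\le1/J+o(1)$, and $J$ is arbitrary. $\square$

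## 3. The Learned-Bracket Knockout-Tournament Procedure

### 3.1. The Fixed-Budget Knockout-Tournament Procedure

The $\mathcal{FBKT}$ procedure pairs the survivors at random and gives all matches of a round the same length. Its analysis follows the best alternative, which plays at most one match per round. Theorem 2 of Hong et al. (2022) shows in this way that, under Assumptions 1 and 2 and for $N\ge Ck$,

$$
\mathrm{PCS}\ge\exp\big(-Ck\sigma_{upper}^2/(N\delta^2)\big). \tag{4}
$$

For good selection, they split $\delta$ among the rounds. We use both ideas, but we choose the opponents and the match lengths from pilot data.

A short pilot with CRNs is a random projection of the noise into a low-dimensional space. Such projections can distort distances by a power of $k$ (Matoušek 1990), but they approximately preserve nearest neighbors in sets of low intrinsic dimension (Indyk and Naor 2007). Our analysis adapts these ideas to a weaker goal: in each round, only a constant fraction of the alternatives need a suitable opponent.

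### 3.2. The Procedure

The procedure first merges the alternatives into ever larger *teams*, each represented in the pilot by a *captain*. The mergers form the bracket, and the matches are played afterward.

**Procedure $\mathcal{LBKT}$**

**Step 1. (Initialization):** Given $N\ge5120k$, set $m=8\lfloor N/(5120k)\rfloor$. Each alternative forms its own team and is its captain.

**Step 2. (Drawing the Bracket):** For $r=1,2,\dots$, let $s_r$ be the current number of teams. While $s_r\ge2$, do the following.

- Observe all captains in three fresh batches of $rm+1$ common replications each. Let $S_{ij}$, $S'_{ij}$, and $S''_{ij}$ be the sample standard deviations of $X_{i,\ell}-X_{j,\ell}$ in the three batches.
- Repeatedly pair the two unpaired captains with the smallest $S_{ij}$, until there are $\lceil s_r/4\rceil$ *candidate pairs*.
- Keep the $\lceil s_r/8\rceil$ candidate pairs with the smallest $S'_{ij}$. They form the set $\mathcal M_r$ of matches of round $r$.
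- For each $v=\{i,j\}\in\mathcal M_r$, merge the two teams into a team $T_v$ with captain $\min\{i,j\}$, and record $S''_v=S''_{ij}$.

**Step 3. (Allocation):** For each round $r$ and each $v\in\mathcal M_r$, compute

$$
D_v=\max\big\{1.02^{\,r-t}S''_{v'}:\ t\le r,\ v'\in\mathcal M_t,\ T_{v'}\subseteq T_v\big\},\qquad w_r=\sum_{v\in\mathcal M_r}D_v^2,
$$

$$
q_r=\frac{w_r^{1/4}}{\sum_tw_t^{1/4}},\qquad q'_r=\frac{w_r}{\sum_tw_t},\qquad n_v=rm+\left\lfloor\frac{N(q_r+q'_r)D_v^2}{8w_r}\right\rfloor.
$$

**Step 4. (Selection):** Each alternative starts as the *champion* of its own team. Play the matches in order of their rounds. In match $v$, observe the champions of the two merging teams in $n_v$ fresh common replications. The one with the larger sample mean becomes the champion of $T_v$. Select the champion of the final team.

The numbers $s_r$ are deterministic and satisfy $s_{r+1}\le7s_r/8$. Thus there are at most $8\log k$ rounds.

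**Remark 1.** Whatever the pilot returns, a match of round $r$ has at least $rm$ replications. Under Assumptions 1 and 2, the argument of Hong et al. (2022) therefore gives

$$
\mathrm{PCS}\ge\prod_{r\ge1}\Big(1-e^{-rm\delta^2/(2\sigma_{upper}^2)}\Big)\ge\exp\left(-\frac{\pi^2\sigma_{upper}^2}{3m\delta^2}\right).
$$

The last step is their Lemma 2, which states that $\prod_{r\ge1}(1-e^{-\varrho r})\ge e^{-\pi^2/(6\varrho)}$ for $\varrho>0$. Since $m\ge N/(1280k)$, the $\mathcal{LBKT}$ procedure also satisfies (4), with a different constant.

### 3.3. Analysis on the RMCS

We need a covering radius that also accounts for the difficulty of telling the centers apart in a short pilot.

**Definition 1.** *For integers $n,d\ge1$, let $\rho_n(d)$ be the infimum of all $R$ for which there exist $\epsilon\in(0,R]$ and $\Gamma\subseteq\mathcal K$, with $1\le|\Gamma|\le n$, such that:*

*(a) fewer than $n$ alternatives are farther than $\epsilon$ from $\Gamma$;*

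*(b) for all $u\in\Gamma$ and $z\ge R$, at most $(z/\epsilon)^d$ members of $\Gamma$ lie within distance $z$ of $u$.*

The radius $\rho_n(d)$ is nonincreasing in $n$. For $n<k$,

$$
\rho_n(d)\le\kappa_1\le\sigma_{upper}\qquad\text{and}\qquad\rho_n(d)\le n^{1/d}\kappa_n. \tag{5}
$$

For the first bound, take one center and $\epsilon=R=\kappa_1$. For the second, take an optimal cover with $\epsilon=\kappa_n$ and $R=n^{1/d}\epsilon$.

With $j$ ranging over the nonnegative integers such that $2^j<k$, define

$$
h_j=2^j\rho_{2^j}(d)^2,\qquad V_d=\Big(\sum_jh_j^{1/4}\Big)^4,\qquad W_d=\sum_jh_j.
$$

These quantities replace $k\sigma_{upper}^2$ in (4). By (5), we always have $W_d\le V_d\le Ck\sigma_{upper}^2$.

The next lemma shows that the captains who are matched are close on average. The one after it shows that $D_v$ controls the variances in the matches that matter.

**Lemma 2.** *Suppose that $m\ge2d$. For each round $r$, with probability at least $1-209e^{-rm}$,*

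$$
\sum_{v\in\mathcal M_r}(S''_v)^4\le Cs_r\,\rho_{\lceil s_r/64\rceil}(d)^4.
$$

**Lemma 3.** *Fix $i^*\in\mathcal K$. With probability at least $1-102e^{-m}$, every team $T_v$ containing $i^*$ has diameter at most $1224D_v$.*

**Theorem 2.** *The $\mathcal{LBKT}$ procedure takes at most $N$ observations. For every problem in Section 2.1, every $\delta>0$, and every integer $d$ with $1\le d\le N/(5120k)$,*

$$
1-\mathrm{PGS}\le C\exp\left(-\frac{cN}{k}\right)+C\exp\left(-\frac{cN\delta^2}{V_d}\right). \tag{6}
$$

*Under Assumption 1, the same bound holds for $1-\mathrm{PCS}$, and in addition*

$$
1-\mathrm{PCS}\le C\exp\left(-\frac{cN}{k}\right)+C(\log k)\exp\left(-\frac{cN\delta^2}{W_d}\right). \tag{7}
$$

*Proof.* In round $r$, the pilot and the first $rm$ replications of the matches take at most $3s_r(rm+1)+s_rrm\le5s_rrm$ observations. Summing over the rounds gives at most

$$
5km\sum_{r\ge1}r(7/8)^{r-1}=320km\le N/2.
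$$

The remaining replications take at most $2(N/8)\sum_r(q_r+q'_r)=N/2$ observations. This proves the budget claim.

Let $i^*$ have the largest mean. Since $m\ge8d$, the conclusions of Lemma 2 for all rounds and of Lemma 3 hold together except with probability at most $312e^{-m}\le Ce^{-cN/k}$. We condition on an outcome of Step 2 for which they hold.

We first bound the weights $w_r$. Put $b_r=s_r\rho_{\lceil s_r/64\rceil}(d)^2$. The teams formed in round $r$ are disjoint, so

$$
\sum_{v\in\mathcal M_r}D_v^4\le\sum_{t\le r}1.02^{4(r-t)}\sum_{v'\in\mathcal M_t}(S''_{v'})^4\le C\sum_{t\le r}1.02^{4(r-t)}\frac{b_t^2}{s_t}.
$$

By the Cauchy–Schwarz inequality and the subadditivity of the square root,

$$
w_r\le C\sum_{t\le r}1.02^{2(r-t)}\sqrt{s_r/s_t}\;b_t\le C\sum_{t\le r}\beta^{\,r-t}b_t,\qquad \beta=1.02^2\sqrt{7/8}<1. \tag{8}
$$

Assign round $t$ to the index $j$ with $2^j\le\lceil s_t/64\rceil<2^{j+1}$. Then $2^j<k$ and $2^j\le s_t\le128\cdot2^j$. Hence $b_t\le128h_j$, and at most 37 rounds are assigned to each $j$. Summing (8), and separately summing its fourth roots using subadditivity, we obtain

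$$
\widehat W:=\sum_rw_r\le CW_d,\qquad \widehat V:=\Big(\sum_rw_r^{1/4}\Big)^4\le CV_d. \tag{9}
$$

We now follow the champion of the team containing $i^*$. Suppose that this team takes part in match $v\in\mathcal M_r$. Both players belong to $T_v$, so their distance is at most $1224D_v$. Moreover, $n_v\ge N(q_r+q'_r)D_v^2/(8w_r)$. Given all earlier matches, the difference of their sample means is therefore normal with variance at most $Cw_r/(N(q_r+q'_r))$. By the normal tail bound, the champion's mean falls by $x>0$ or more in round $r$ with probability at most

$$
\exp\big(-c_1Nx^2(q_r+q'_r)/w_r\big), \tag{10}
$$

where $c_1>0$ is universal.

If the selection is not good, then in some round $r$ the mean falls by at least $q_r\delta$, because $\sum_rq_r=1$. Put $z=c_1N\delta^2/\widehat V$. Since $w_r=q_r^4\widehat V$, (10) bounds the probability of this event by $\sum_re^{-z/q_r}$. For $z\ge1$,

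$$
\sum_re^{-z/q_r}\le e^{-z}\sum_re^{-(1/q_r-1)}\le e^{-z}\sum_rq_r=e^{-z}.
$$

Thus the probability is at most $e^{1-z}$ for every $z$, and (9) gives (6).

Under Assumption 1, an incorrect selection requires a fall of at least $\delta$ in one round. Since $q'_r/w_r=1/\widehat W$, (10) bounds its probability by $8(\log k)\exp(-c_1N\delta^2/\widehat W)$. Together with (9), this gives (7). $\square$

The procedure uses neither $d$ nor $\delta$, so we may choose the most favorable $d$ in the analysis. Doing so matches the lower bounds.

**Theorem 3.** *(i) Suppose that Assumptions 2 and 3 hold with $2<p<\infty$, where $\sigma_{upper}=\infty$ is allowed. If $N\ge CkB$, the $\mathcal{LBKT}$ procedure satisfies*

$$
1-\mathrm{PGS}\le C\exp\big(-c_pN/(kB)\big).
$$

*Consequently, for a fixed target PCS in $(0,1)$ and large $k$, the smallest budget that attains the target on all problems satisfying Assumptions 1–3 has order $kB$. The implied constants depend only on $p$ and the target.*

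*(ii) Fix $p$, $\sigma$, and $\delta$. The optimal RMCS under Assumptions 1 and 3 has order*

$$
k^{2/p}\quad\text{if }0<p<2,\qquad\qquad\frac{k\log k}{\log\log k}\quad\text{if }2\le p<\infty,
$$

*and the $\mathcal{LBKT}$ procedure attains it.*

*Proof.* The lower bounds are Theorem 1. For the upper bounds, summing a geometric series shows that, for $p>2$ and $A>0$,

$$
\rho_n(d)\le A(k/n)^{1/p}\ \text{ for all }n<k\qquad\Longrightarrow\qquad V_d\le C_pkA^2. \tag{11}
$$

(i) If $B=1+Y$, apply (6) with $d=1$ and $V_1\le Ck\sigma_{upper}^2$. Otherwise $B=1+y+L$. Put $a=2+y^{-1}\log k$ and $d=\lceil4L\rceil\le4B$, so that $k^{2/d}\le\sqrt a$. By (1), (5), and (11),

$$
\frac{V_d}{\delta^2}\le C_pky\sqrt a=C_pk\,\frac{2y+\log k}{\sqrt a}\le C_pk(2y+L)\le2C_pkB,
$$

where we used $\sqrt a\ge\max\{1,\log a\}$. Since $B\ge1$, (6) proves the claim.

(ii) For $p>2$, apply part (i) with $\sigma_{upper}=\infty$, and note that $B\sim\log k/\log\log k$.

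For $p=2$, take $a$ and $d$ as above. By (5) and the monotonicity of $\kappa_n$,

$$
W_d\le\sqrt a\sum_j2^j\kappa_{2^j}^2\le2\sqrt a\,k\sigma^2=O\big(k\sqrt{\log k}\big).
$$

If $N\ge5120kd$, then $N\delta^2/W_d$ has order at least $\sqrt{\log k}/\log\log k$. Both terms of (7) therefore tend to zero.

For $p<2$, fix an integer $d$ with $1+2/d-2/p<0$. By (1) and (5), we have $h_j\le\sigma^2k^{2/p}2^{j(1+2/d-2/p)}$. Hence $V_d\le C_p\sigma^2k^{2/p}$, and (6) applies. $\square$

### 3.4. A Linear RMCS with Unbounded Variances

Theorem 1 shows that Assumption 3 alone cannot give a linear rate. Each condition below restores it.

**Proposition 1.** *Let $p>2$, and suppose that one of the following holds.*

*(a) $k^{-1}\sum_i\mathrm{Var}(X_{i,1})^{p/2}\le\sigma^p$, with arbitrary correlations. In this case, set $d=1$.*

*(b) Assumption 3 holds, and there is an integer $d\ge1$ with the following property. For all $\epsilon\ge\sigma$ and $z\ge2\epsilon$, a ball of radius $z$ contains at most $(z/\epsilon)^d$ alternatives whose pairwise distances all exceed $\epsilon$.*

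*Then, for $N\ge5120kd$ and every $\delta>0$, the $\mathcal{LBKT}$ procedure satisfies*

$$
1-\mathrm{PGS}\le C\exp\left(-\frac{c_pN}{k(1+\sigma^2/\delta^2)}\right).
$$

Assumption 2 is a special case of (b), with $\sigma=\sigma_{upper}$ and $d=1$. The next example shows that the extension is strict.

**Example 1.** Place the alternatives at the points $x_i$ of a $\sqrt k\times\sqrt k$ unit grid, whose layout is unknown to the procedure. Let the noise be Lévy's Brownian field, so that $\sigma_{ij}^2=\|x_i-x_j\|$. Let one mean equal a fixed $\delta$ and let the others be zero.

Cutting the grid into $\lfloor\sqrt n\rfloor^2$ blocks gives $\kappa_n^2\le3\sqrt{k/n}$. Thus Assumption 3 holds with $p=3$ and $\sigma=3$. Comparing areas bounds the count in (b) by $(1+2z^2/\epsilon^2)^2\le(z/\epsilon)^8$. Hence $\mathcal{LBKT}$ attains any fixed PCS below one with a budget of order $k$.

Now run $\mathcal{FBKT}$ with $N=o(k^{3/2})$. In a fixed round $r$, each match has $o(\sqrt k)$ replications. The opponent of the best alternative is uniform among about $k/2^{r-1}$ survivors. For any fixed $\zeta>0$, their difference has variance at least $\zeta\sqrt k$, except with probability $O(2^r\zeta^2)+o(1)$. The best alternative therefore survives each fixed round with conditional probability tending to $1/2$, and the PCS tends to zero.

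## 4. Concluding Remarks

A uniform variance bound is not needed for a linear RMCS. For normal observations, one procedure that learns its bracket keeps the linear rate under the weaker conditions of Proposition 1. When only a $p$th power mean of the covering radii is bounded, with $2\le p<\infty$, the same procedure pays an extra factor of order $\log k/\log\log k$. No procedure can avoid this factor in the worst case.

Our results concern orders of growth. The constants are large, we have not tested the procedure numerically, and a direct implementation of the pairing step examines order $k^2$ pairs. We also leave open the optimal rate for good selection at $p=2$ without Assumption 1.

## Appendix A: Proof of Lemmas

### A.1. Proof of Lemma 1

Put $\tilde f_{\boldsymbol\ell}=(2\pi)^{n/2}f_{\boldsymbol\ell}$ and $\tilde\phi=(2\pi)^{n/2}\phi_a$. For fixed $x$, the value $\tilde f_{\boldsymbol\ell}(x)$ is an average of $M$ i.i.d. variables in $[0,1]$ with mean

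$$
\tilde\phi(x)=a^{-n/2}\exp\big(-\|x\|^2/(2a)\big).
$$

On the ball in the lemma, this mean is at least $k^{-\eta/2-1/16}\ge k^{-1/8}$. Both functions are 1-Lipschitz, because $x\mapsto e^{-\|x\|^2/2}$ is.

The ball has radius at most $k$, so it contains a $(1/k)$-net with at most $(3k^2)^n$ points. There are at most $k^{2n}$ tuples. By the multiplicative Chernoff bound, $\tilde f_{\boldsymbol\ell}\ge(1-\eta/2)\tilde\phi$ for all tuples and all net points, except with probability at most

$$
(3k^4)^n\exp\big(-\eta^2Mk^{-1/8}/8\big).
$$

Since $n\le\log k$, this is at most $\eta$ for large $k$. Outside the exceptional event, every $x$ in the ball satisfies

$$
\tilde f_{\boldsymbol\ell}(x)\ge(1-\eta/2)\tilde\phi(x)-2/k\ge(1-\eta)\tilde\phi(x),
$$

provided that $k^{7/8}\ge4/\eta$. $\square$

### A.2. Proof of Lemma 2

Write $s=s_r$, $\nu=rm$, and $n=\lceil s/64\rceil$, and condition on the earlier rounds. For the analysis, define $S_{ij}$, $S'_{ij}$, and $S''_{ij}$ for all $i,j\in\mathcal K$ from the full replication vectors, including unread entries. Each of the three satisfies the triangle inequality. Also, $\nu S_{ij}^2/\sigma_{ij}^2\sim\chi_\nu^2$ for $i\ne j$, and likewise in the other two batches.

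The Chernoff bound for the tail of $\chi_\nu^2/\nu$ beyond $x^2$, on either side of 1, is $(x^2e^{1-x^2})^{\nu/2}$. Hence, in each batch,

$$
\mathbb P(S_{ij}>3\sigma_{ij})\le e^{-\nu},\qquad\mathbb P(S_{ij}\le x\sigma_{ij})\le(2x)^\nu\quad(x>0,\ i\ne j). \tag{12}
$$

Since $2n-1<k$, every cover allowed in Definition 1 covers an alternative that is not a center. Thus $\rho_n(d)>0$, and we can fix admissible $\Gamma$, $\epsilon$, and $R\le2\rho_n(d)$. Assign each covered alternative $i$ to a center $u(i)\in\Gamma$ with $\sigma_{i,u(i)}\le\epsilon$. Let $K=10^4$.

*The first batch.* Call a center $u$ *confused* if some $u'\in\Gamma$ has $\sigma_{uu'}>KR$ and $S_{uu'}\le12\epsilon$. Group the centers $u'$ into the shells $2^jKR<\sigma_{uu'}\le2^{j+1}KR$, $j\ge0$, and put $z_j=2^jKR/\epsilon\ge2^jK$. By Definition 1(b), (12), and $d\le\nu/2$,

$$
\mathbb P(u\text{ is confused})\le\sum_{j\ge0}(2z_j)^d(24/z_j)^\nu\le\sum_{j\ge0}(1152/z_j)^{\nu/2}\le2e^{-\nu}.
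$$

Call a captain $i$ *regular* if it is covered, $S_{i,u(i)}\le3\epsilon$, and $u(i)$ is not confused. At most $n-1<s/64$ captains are uncovered. Each covered captain is irregular with probability at most $3e^{-\nu}$. By Markov's inequality, fewer than $s/32$ captains are irregular in total, except with probability at most $192e^{-\nu}$. Assume that this is so.

Just before any candidate pair is formed, at most $2(\lceil s/4\rceil-1)\le(s-1)/2$ captains have been paired. The number of unpaired regular captains then exceeds $15s/32+1/2$, which is at least $n$. Two of them share a center, and their value of $S_{ij}$ is at most $6\epsilon$. Hence every candidate pair has $S_{ij}\le6\epsilon$.

If both members of a candidate pair are regular, then $S_{u(i),u(j)}\le12\epsilon$. Since $u(i)$ is not confused, we get $\sigma_{u(i),u(j)}\le KR$ and so $\sigma_{ij}\le(K+2)R$. This covers more than $s/4-s/32$ candidate pairs.

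*The second batch.* There are at most $s/2$ candidate pairs, and they are chosen independently of the second batch. By (12) and Markov's inequality, fewer than $s/32$ of them have $S'_{ij}>3\sigma_{ij}$, except with probability at most $16e^{-\nu}$. In that case, more than $s/8$ candidate pairs have $S'_{ij}\le3(K+2)R$. Every kept pair therefore satisfies this bound.

*The third batch.* For a candidate pair $v=\{i,j\}$, let $F_v=(S''_{ij}/S'_{ij})^2$. Given the first batch, $F_v$ is a ratio of independent $\chi_\nu^2$ variables. Since $\nu$ is a positive multiple of 8,

$$
\mathbb E F_v^{\nu/4}=\prod_{l=1}^{\nu/4}\frac{\nu/2+l-1}{\nu/2-l}\le3^{\nu/4}.
$$

With $A=3e^4$, it follows that

$$
\mathbb E\big[F_v^2\mathbf 1\{F_v>A\}\big]\le A^2\,\mathbb E(F_v/A)^{\nu/4}\le A^2e^{-\nu}.
$$

By Markov's inequality, the sum of $F_v^2$ over all candidate pairs is at most $2A^2s$, except with probability at most $e^{-\nu}$.

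Outside the three exceptional events,

$$
\sum_{v\in\mathcal M_r}(S''_v)^4\le\big(3(K+2)R\big)^4\cdot2A^2s\le Cs\rho_n(d)^4.
$$

Their probabilities sum to at most $209e^{-\nu}$. $\square$

### A.3. Proof of Lemma 3

Condition on the bracket. It depends only on the first two batches of each round, so (12) still applies to the third batches.

Let $v\in\mathcal M_r$ and $t\le r$. Among the pairs $v'=\{i,j\}\in\mathcal M_t$ with $T_{v'}\subseteq T_v$, fix one with the largest $\sigma_{ij}$. Call it $v(t)$, and call that distance $\lambda_{v,t}$. If there is no such pair, set $\lambda_{v,t}=0$.

Follow any member of $T_v$ through the successive captains of its teams. Each change of captain crosses one kept pair inside $T_v$, and at most one change occurs per round. Hence the diameter of $T_v$ is at most $2\sum_{t\le r}\lambda_{v,t}$.

Whenever $v(t)$ exists, (12) gives

$$
\mathbb P\big(\lambda_{v,t}>6\cdot1.01^{\,r-t}S''_{v(t)}\big)\le\big(3\cdot1.01^{\,r-t}\big)^{-tm}\le e^{-tm}1.01^{-(r-t)}.
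$$

At most one team formed in each round contains $i^*$. Summing over these teams and over $t$ bounds the probability that any of these events occurs by $101\sum_{t\ge1}e^{-tm}\le102e^{-m}$. If none occurs, the definition of $D_v$ gives $\lambda_{v,t}\le6(1.01/1.02)^{r-t}D_v$. The diameter of $T_v$ is then at most $12\cdot102\,D_v=1224D_v$. $\square$

## Appendix B: Proof of Proposition 1

Fix $n<k$, and put $\epsilon=2\sigma(k/n)^{1/p}$.

Under (a), the $n$th largest standard deviation is at most $\epsilon/2$. Let $\Gamma$ consist of one alternative with the smallest variance. All alternatives except possibly the $n-1$ noisiest lie within $\epsilon$ of it. Definition 1 holds with $R=\epsilon$, so $\rho_n(1)\le\epsilon$.

Under (b), let $\Gamma$ be a maximal set of alternatives whose pairwise distances exceed $\epsilon$. By maximality, every alternative lies within $\epsilon$ of $\Gamma$. By (1), $\epsilon\ge2\kappa_n$, so each ball of an optimal $n$-center cover contains at most one member of $\Gamma$. Thus $|\Gamma|\le n$. Since $\epsilon\ge\sigma$, the hypothesis gives Definition 1(b) with $R=2\epsilon$. Hence $\rho_n(d)\le2\epsilon$.

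In both cases, (11) gives $V_d\le C_pk\sigma^2$, and the claim follows from (6). $\square$
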